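# A short proof that compositional symbolic execution of heap-manipulating programs is exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostyukov, Batoev, Mordvinov, Kostitsyn and Misonizhnik reduce safety of imperative programs with dynamic memory to safety of pure second-order functional programs. Their final theorem says that, given a correct oracle for the latter problem, their algorithm reports no errors exactly when the program is safe. We give a short direct proof, for arbitrary control flow and without assuming termination. We take allocation to return fresh addresses, as they say it must, and we fix some details of the pseudocode and of the evaluation order. The proof reads a symbolic heap as a map on concrete states, and a recursive symbol as a jump to the last visit of a loop head. We also obtain short proofs of their monoid theorem and their description of control flow paths. The two unproved statements from which they derive the final theorem fail as printed, and we prove corrected versions.

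## 1. Introduction

A compositional verifier analyses a fragment of code once and reuses the result in every context. With dynamic memory this is delicate, since the context decides which pointers coincide and how long each loop runs.

Kostyukov et al. [1] address the problem with *compositional symbolic memory*. Their algorithm summarizes loops by recursive heap terms and tests path conditions by translating them into functional programs. The development culminates in the following result [1, Thm 19].

**Main theorem.** *Suppose that the oracle for safety of functional programs always answers correctly. Then, for every program of the demo language, the algorithm terminates, and it prints* Errors = ∅ *if and only if the program is safe.*

The statement uses fresh allocation (Section 3), the reading of the pseudocode given in Section 6.2, and left-to-right evaluation of Boolean connectives (Section 7.1).

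In [1], the route to this theorem passes through sixteen theorems on heaps, a rewriting calculus, and a description of all paths in a graph. It ends with two correspondence results [1, Thms 17, 18], which are stated without proof.

Our proof follows one concrete run. At any moment, at most one symbolic state has a path condition that is true for this run, and that state describes a point of the run. If the run is finite, the state is never lost. The argument needs neither the calculus, nor the path description, nor the algebraic laws.

The paper contains: (1) a direct proof of the main theorem (Lemmas 1–5 and Theorem 8); (2) short proofs of the monoid theorem, the other memory laws and the path theorem, replacing Appendices B and C of [1]; (3) corrected forms of [1, Thms 17, 18]. The laws for merges are proved at states where some guard holds; four of them are false elsewhere. No result of [1] is assumed.

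## 2. Overview

The memory model of [1] combines lazy initialization [2] with symbolic unions [3]. We know of no proof of its final theorem beyond the derivation just described, and of no other proof of its heap laws.

Reading a symbolic state as a transformer of concrete states is a standard idea. De Boer and Bonsangue [4] use it to relate symbolic and concrete execution, including for objects and arrays. Voogd et al. develop it denotationally [5] and for a general rule format [6]. Our Lemma 1 is the analogue, for symbolic addresses, of the substitution lemma [6, Lemma 1]. Symbolic composition with pointers is treated by Lim, Lal and Reps [7], and correctness of state merging by Porncharoenwase et al. [8]. What we add is the treatment of the recursive summaries of [1], which may diverge and are read lazily by the translation.

Cutting a path at its visits to a vertex is the classical device for turning automata into regular expressions [9]. Expressing flowcharts by recursive functions goes back to McCarthy [10]. A different sound and complete heap encoding is given in [11].

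## 3. Demo language

The language of [1] has assignments to variables and fields, **new**, guarded **goto**, **halt** and **fail**. A *concrete state* is a total map from cells (variables and object fields) to values. Let $S$ be the set of concrete states. Everything is assumed well typed.

We need only the following view of a program. Each instruction has finitely many *branches*. A branch is a finite sequence of tests $c$ and assignments $x:=v$, followed by a *target*. Here $c,x,v$ are expressions of Section 4.1. The target is an instruction or one of the *outcomes*

$$O=\{\mathsf{halt},\mathsf{fail},\mathsf{deref}\},$$

where $\mathsf{deref}$ stands for a null dereference. From each state, exactly one branch passes all its tests. This determines the *run* from any instruction and state. No branch targets the first instruction, $start$.

For example, `p.Key := 5` has two branches. One tests $LI(p)=null$ and targets $\mathsf{deref}$. The other tests $LI(p)\ne null$, assigns $LI(p).Key:=5$, and targets the next instruction.

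Footnote 3 of [1] points out that allocation inside a loop must produce a new address each time. We implement this in the usual way: a reserved variable holds the next free address, and **new** reads and advances it. Allocation is then a sequence of assignments.

Fix a nonempty set $I\subseteq S$ of *inputs*, for instance the states with no references to unallocated objects. The program is *safe* if no run from $(start,s)$ with $s\in I$ reaches $\mathsf{fail}$ or $\mathsf{deref}$.

## 4. Compositional symbolic memory

The heap operations in this section are those of [1]. Proofs are in Appendix A.

### 4.1 Symbolic expressions

*Plain expressions* (terms, locations and guards) are built from constants, operations, reads $LI(x)$, and unions $union\langle g_i,e_i\rangle$. An expression $e$ has a value $e(s)$ at each $s\in S$, with $LI(x)(s)=s(x(s))$. Guards are two-valued, and $=$ denotes identity of values.

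In a union, entries whose guards hold must agree, and their common value is the value of the union. If no guard holds, the value is a fixed default, which may be an extra value "undefined". Expressions are *equal* if their values agree at all states.

### 4.2 Symbolic heaps

**Definition 1.** A *symbolic heap* is a partial function $\sigma$ from locations to terms such that, for all $x,y\in dom\,\sigma$ and $s\in S$,

$$x(s)=y(s)\ \Longrightarrow\ \sigma(x)(s)=\sigma(y)(s).\tag{1}$$

The set of heaps is $\Sigma$, and the empty heap is $\epsilon$. Reading is defined by

$$read(\sigma,x)=union\Big(\{\langle x=l,\sigma(l)\rangle\}_{l\in dom\,\sigma}\cup\big\langle\textstyle\bigwedge_l x\ne l,\ LI(x)\big\rangle\Big).$$

The *refinement* $\sigma\bullet e$ fixes constants, commutes with operations and unions, and satisfies $\sigma\bullet LI(x)=read(\sigma,\sigma\bullet x)$.

**Definition 2.** The state $s\sigma$ is obtained from $s$ by simultaneously storing $\sigma(l)(s)$ in the cell $l(s)$, for all $l\in dom\,\sigma$.

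Invariant (1) says precisely that these stores do not conflict.

**Lemma 1.** $read(\sigma,x)(s)=(s\sigma)(x(s))$ and $(\sigma\bullet e)(s)=e(s\sigma)$.

### 4.3 Composition, writing and merging

**Definition 3.** Let $ite(c,a,b)=union(\langle c,a\rangle,\langle\neg c,b\rangle)$, and let $g_1,\dots,g_n$ be disjoint guards. Put

$$\begin{aligned}
(\sigma\circ\sigma')(x)&=union\Big(\{\langle x=\sigma\bullet l,\ \sigma\bullet\sigma'(l)\rangle\}_{l\in dom\,\sigma'}\cup\big\langle\textstyle\bigwedge_l x\ne\sigma\bullet l,\ \sigma(x)\big\rangle\Big),\\
write(\sigma,y,v)(x)&=ite(x=y,\ v,\ \sigma(x)),\\
merge\langle g_i,\sigma_i\rangle(x)&=union\langle g_i,read(\sigma_i,x)\rangle .
\end{aligned}$$

The respective domains are $dom\,\sigma\cup\sigma\bullet dom\,\sigma'$, $\ dom\,\sigma\cup\{y\}$ and $\bigcup_i dom\,\sigma_i$. If $x\notin dom\,\sigma$, the entry $\sigma(x)$ has a false guard and is omitted.

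**Lemma 2.** These three functions are heaps, and

$$s(\sigma\circ\sigma')=(s\sigma)\sigma',\qquad s\,write(\sigma,y,v)=(s\sigma)[y(s)\mapsto v(s)],$$
$$s\,merge\langle g_i,\sigma_i\rangle=s\sigma_i\quad\text{if } g_i(s)\text{ holds}.$$

### 4.4 Algebraic laws

**Theorem 1** ([1, Thms 1, 2, 4–6]). $(\Sigma,\circ)$ is a monoid with unit $\epsilon$. Moreover, $read(\epsilon,x)=LI(x)$, $\ \epsilon\bullet e=e$, and $(\sigma\circ\sigma')\bullet e=\sigma\bullet(\sigma'\bullet e)$.

**Theorem 2** ([1, Thms 3, 7, 14, 15]).

- (a) $\sigma\bullet read(\sigma',x)=read(\sigma\circ\sigma',\sigma\bullet x)$.
- (b) $read(\sigma,x)$ and $read(\sigma,y)$ agree wherever $x=y$ holds.
- (c) $read(write(\sigma,y,v),x)=ite(x=y,v,read(\sigma,x))$.
- (d) $\sigma\circ write(\sigma',y,v)=write(\sigma\circ\sigma',\sigma\bullet y,\sigma\bullet v)$.

Two heaps are *equal at $s$* if they have the same domain and their entries agree at $s$.

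**Theorem 3** (cf. [1, Thms 9–13, 16]). Let $M=merge\langle g_i,\sigma_i\rangle$. Then (a)–(e) hold at every state satisfying some $g_i$, and (f) holds at every state satisfying some $\sigma\bullet g_i$.

- (a) $read(M,x)=union\langle g_i,read(\sigma_i,x)\rangle$.
- (b) $read(\sigma,union\langle g_i,x_i\rangle)=union\langle g_i,read(\sigma,x_i)\rangle$.
- (c) $M\bullet e=union\langle g_i,\sigma_i\bullet e\rangle$.
- (d) $read(M\circ\sigma,x)=read(merge\langle g_i,\sigma_i\circ\sigma\rangle,x)$.
- (e) $write(M,y,v)=merge\langle g_i,write(\sigma_i,y,v)\rangle$.
- (f) $\sigma\circ M=merge\langle\sigma\bullet g_i,\sigma\circ\sigma_i\rangle$.

**Remark.** In [1], laws (a), (d), (e) and (f) also make claims about states where no guard holds. The example $M=merge\langle\bot,\epsilon\rangle=\epsilon$ refutes those claims. In (a), for instance, it equates $LI(x)$ with the empty union.

## 5. Symbolic heap calculus

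### 5.1 Generalized heaps

*Generalized heaps* are the formal terms

$$H::=\sigma\mid H\circ H\mid write(H,x,v)\mid merge\langle g_i,H_i\rangle\mid Rec(id),$$

where each symbol $Rec(id)$ has a body $Body(id)$. Expressions may now contain $LI(H,x)$, and $LI(x)$ means $LI(\epsilon,x)$. Outside the case covered by Definition 1, refinement uses the clause $H\bullet LI(H',x)=LI(H\circ H',H\bullet x)$. A composition or write whose arguments belong to Section 4 is identified with its value in $\Sigma$.

Lemmas 1 and 2 suggest the equations

$$\begin{aligned}
LI(H,x)(s)&=(sH)(x(s)), & s\,write(H,x,v)&=(sH)[x(s)\mapsto v(s)],\\
s(H\circ H')&=(sH)H', & s\,merge\langle g_i,H_i\rangle&=sH_i\ \text{ if } g_i(s).
\end{aligned}\tag{2}$$

We use them in two ways. In both, a union selects its first true guard.

*Meaning.* Given a total map $S\to S$ for each $Rec(id)$, equations (2) define $e(s)$ and $sH$ by structural recursion. A merge follows its first true guard, and is the identity if there is none.

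*Evaluation.* Run (2) as a recursive procedure, unfolding $Rec(id)$ to $Body(id)$ and computing each intermediate state before it is used. The connectives $\wedge,\vee$ are evaluated from the left and stop once the result is known. A merge evaluates all its guards and continues only if exactly one is true. Write $e\Downarrow_s v$ and $H\Downarrow_s t$ when a result is obtained. Objects of Section 4 always evaluate to the values given there.

**Lemma 3.** $(H\bullet e)(s)=e(sH)$. If $H\Downarrow_s t$, then $H\bullet e\Downarrow_s v$ if and only if $e\Downarrow_t v$.

*Proof.* Use induction on $e$. The only nontrivial case is $e=LI(H',x)$, where both sides unfold by (2) to $((sH)H')(x(sH))$. ∎

### 5.2 Reduction rules

The rules of [1, Fig. 9] apply inside any term. They replace a term by an equal one, unfold $Rec(id)$, delete a unit $\epsilon$, delete a merge entry with an unsatisfiable guard, and replace $merge\langle g,H\rangle$ by $H$ when $g$ is valid. The remaining rules are

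$$\begin{aligned}
H_1\circ(H_2\circ H_3)&\to(H_1\circ H_2)\circ H_3,\\
H\circ merge\langle g_i,H_i\rangle&\to merge\langle H\bullet g_i,H\circ H_i\rangle,\\
merge\langle g_i,H_i\rangle\circ H&\to merge\langle g_i,H_i\circ H\rangle,\\
H\circ write(H',x,v)&\to write(H\circ H',H\bullet x,H\bullet v),\\
write(merge\langle g_i,H_i\rangle,x,v)&\to merge\langle g_i,write(H_i,x,v)\rangle.
\end{aligned}$$

Equality of generalized expressions is not defined in [1]. We take it to mean that evaluation gives the same partial function on $S$. Unsatisfiable and valid guards are those equal to $\bot$ and $\top$. As in [1], a state $s$ is also regarded as the heap listing all its cells. This heap sends every state to $s$.

**Theorem 4.** For $s,t\in S$, we have $s\circ H\to^* t$ if and only if $H\Downarrow_s t$.

Theorems 4–7 are proved in Appendix C. The main theorem does not depend on them.

## 6. Compositional symbolic execution

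### 6.1 Paths in the control flow graph

The algorithm uses a set $RV$ of *recursive vertices*. In [1], these are the heads of edges $(l',l)$ with $time(l')\ge time(l)$ in a depth-first numbering. We use only that $start\notin RV$ and that $RV$ meets every cycle reachable from $start$. The latter holds because a numbering cannot increase all the way round a cycle.

For $D\subseteq RV$, let $\Pi(u,v,D)$ be the least sets of paths containing, for each edge $(u,t)$:

1. the path $(u,t)$, if $t=v$;
2. the paths $(u,t)\,\Pi(t,v,D)$, if $t\ne v$ and $t\notin RV$;
3. the paths $(u,t)\,\Pi(t,t,D')^*\,\Pi(t,v,D')$, if $t\ne v$ and $t\in RV\setminus D$, where $D'=D\cup\{t\}$.

The starred set is written $Rec(t,D')$ in [1].

**Theorem 5** ([1, Thm 20]). If $exit\ne start$ has no outgoing edges, then $\Pi(start,exit,\varnothing)$ is the set of all paths from $start$ to $exit$.

### 6.2 The algorithm

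We restate [1, Listing 4]. The *outer call* is $Exec(start,\varnothing)$. An *inner call* $Exec(u,D_0)$ has $u\in D_0\subseteq RV$. Each call keeps a worklist $W$ of *items* $(l,pc,H,D)$, initially $\{(u,\top,\epsilon,D_0)\}$.

While $W$ is nonempty, remove any item and execute each branch of $l$ symbolically. A test $c$ replaces $pc$ by $pc\wedge(H\bullet c)$. An assignment $x:=v$ replaces $H$ by $write(H,H\bullet x,H\bullet v)$. Let $(l',pc',H')$ be the result. If the branch contains a test, submit $pc'$ to the oracle $SAT$, and discard the result if it is rejected. Treat each surviving result as follows.

1. If $l'\in D\cup O$, set $(l',pc',H')$ aside as an *exit*.
2. If $l'\in RV\setminus D$, put $D'=D\cup\{l'\}$ and insert $(l',pc',H'\circ Rec(l',D'),D')$. Compute $Body(l',D')=Exec(l',D')$ unless this has already been done.
3. Otherwise insert $(l',pc',H',D)$.

On insertion, two items with the same vertex and set are *joined*. The pairs $(pc_1,H_1)$ and $(pc_2,H_2)$ become

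$$\big(pc_1\vee pc_2,\ merge(\langle pc_1,H_1\rangle,\langle pc_2,H_2\rangle)\big).$$

When $W$ is empty, an inner call starts from $(\bot,\epsilon)$ and joins the pairs $(pc,H\circ Rec(u,D_0))$ over all exits $(u,pc,H)$. From the resulting pair $(pc_r,H_r)$ it returns

$$merge(\langle pc_r,H_r\rangle,\langle\neg pc_r,\epsilon\rangle).$$

The outer call prints the set $Errors$ of conditions of its exits to $\mathsf{fail}$ and $\mathsf{deref}$.

**Remark.** This fixes the following points of the printed listing.

- $Errors$ is local to a call, and the update of $D$ in line 43 is local to one successor.
- Lines 12–13 are simultaneous, like line 39. The test in line 45 means "not yet computed".
- Null checks inside $Eval$ are handled like those in lines 21–24.
- $SAT$ tests the path condition as it stands, since it is already expressed in the initial state. Refining it again would miss the error in `y:=x; x:=0; goto{y=1 -> E}; halt; E: fail`.

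The algorithm terminates whatever the oracle answers. Each insertion enlarges $D$ or moves to a vertex outside $RV$, so the pairs $(l,D)$ form a finite acyclic graph. Weight an item by the number of paths starting at its pair. Every iteration decreases the total weight of $W$, and nested calls have strictly larger $D_0$.

### 6.3 Correctness of the algorithm

The following definition is the key to the proof.

**Definition 4.** For $u\in D$, follow the run from $(u,s)$ until it first reaches $(D\setminus\{u\})\cup O$, or forever if it never does. The meaning $s\,Rec(u,D)$ is the state at the *last visit* to $u$ in this part of the run, counting time $0$ as a visit. If there is no last visit, put $s\,Rec(u,D)=s$.

Thus meanings are total, and $Rec$ always moves to a genuine point of the run, even when the loop diverges. An expression or heap *converges at $s$* if its evaluation at $s$ terminates and gives its meaning.

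The *range* of the outer call is $I$, and that of an inner call is $S$. The oracle is *admissible* if it accepts $pc$ whenever $pc\Downarrow_s\top$ for some $s$ in the range of the call.

**Lemma 4.** Let the oracle be admissible. Fix a call $Exec(u,D_0)$ and a state $s$ in its range. Let $(l_i,s_i)$ be the run from $(u,s)$, and let $n\le\infty$ be the first $i\ge1$ with $l_i\in D_0\cup O$. Call an item of $W$ or an exit *live* if its condition is true at $s$. Between iterations:

- (a) At most one item or exit is live. It has a finite *time* $i$ such that its vertex is $l_i$ and its heap $H$ satisfies $sH=s_i$. Here $i<n$ for an item, and $1\le i\le n$ for an exit.
- (b) If $n<\infty$, one is live, and its heap and all conditions converge at $s$. If it is an exit, then $i=n$. If it is an item with set $D$, then $l_k\notin D$ for $i<k<n$.

For an inner call, moreover:

- (c) If $n<\infty$ and $l_n=u$, the guards of $Body(u,D_0)$ select at $s$ a leaf $H\circ Rec(u,D_0)$ with $sH=s_n$. Otherwise they select $\epsilon$.
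- (d) If the run reaches $(D_0\setminus\{u\})\cup O$, then $Rec(u,D_0)$ converges at $s$.

The proof is in Appendix B.

For $F\subseteq O$, let $H_F$ be the merge of the pairs $\langle pc,H\rangle$ over the outer call's exits with targets in $F$.

**Theorem 6** (corrected [1, Thm 17]). Let the oracle be admissible and let $s\in I$. The run from $(start,s)$ ends in state $t$ with an outcome in $F$ if and only if $s\circ H_F\to^*t$.

**Remark.** The statement in [1] concerns $F=\{\mathsf{halt},\mathsf{fail}\}$, but uses a heap that collects only halting exits. For `x:=1; fail; halt` that heap is $\epsilon$, and the statement fails.

## 7. Translation into pure functions

### 7.1 The translation

The translation is presented in [1] mainly through an example, so we spell it out. A context $\tau$ is a function from cells to values. Put

$$[\![LI(H,x)]\!]_\tau=\mathrm{find}_H\ \tau\ [\![x]\!]_\tau.$$

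Constants and operations translate to themselves, unions to conditionals, and $\wedge,\vee$ to left-to-right short-circuit connectives. The second-order functions are:

```
find_σ            τ a = if a = ⟦l₁⟧τ then ⟦σ(l₁)⟧τ else … else τ a
find_(H∘H')       τ a = find_H' (find_H τ) a
find_write(H,x,v) τ a = if a = ⟦x⟧τ then ⟦v⟧τ else find_H τ a
find_merge⟨gᵢ,Hᵢ⟩ τ a = if ⟦g₁⟧τ then find_H₁ τ a else … else diverge
find_Rec(id)      τ a = find_Body(id) τ a
```

Here $l_1,\dots$ enumerate the finite domain of $\sigma$. Partial applications are values, so a context is consulted only on demand.

The query $SAT(pc)$ is accepted when the program $\mathtt{assert}(\neg[\![pc]\!]_\tau)$ is unsafe. This means that $[\![pc]\!]_s$ returns true for some $s$ in the range of the call.

**Remark.** In [1], unions are first lifted to the top of an expression. The unions produced by the algorithm are plain and exhaustive, so this step preserves meaning and convergence and does not affect the proofs.

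### 7.2 Correctness of the translation

A context $\tau$ *computes* $s$ if $\tau\,a$ returns $s(a)$ for every cell $a$. It *approximates* $s$ if $\tau\,a$ returns $s(a)$ whenever it returns at all.

**Lemma 5.**

- (a) Let $\tau$ compute $s$. If $e\Downarrow_s v$, then $[\![e]\!]_\tau$ returns $v$. If $H\Downarrow_s t$, then $\mathrm{find}_H\,\tau$ computes $t$.
- (b) Let the bodies be produced by the algorithm with an admissible oracle, and let $\tau$ approximate $s$. Then $[\![e]\!]_\tau$ can return only $e(s)$, and $\mathrm{find}_H\,\tau$ approximates $sH$.

The proof is in Appendix B.

**Theorem 7** (corrected [1, Thm 18]). Suppose that $s\circ H\to^*t$ with $s,t\in S$, and let $g$ be a plain guard. Then $\mathtt{assert}(\neg[\![H\bullet g]\!]_s)$ fails if and only if $t\bullet g$ is satisfiable.

**Remark.** The existence of $t$ must be assumed. If $Body(f)=Rec(f)$, $H=Rec(f)$ and $g=\top$, the assertion fails although there is no such $t$.

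**Theorem 8** (main theorem). Suppose that safety of the functional programs is always decided correctly. Then, for any order of processing the worklists, the algorithm terminates, and $Errors=\varnothing$ if and only if the program is safe.

*Proof.* Termination was shown in Section 6.2. By Lemma 5(a), the oracle is admissible.

Suppose that the run from some input reaches $\mathsf{fail}$ or $\mathsf{deref}$. When the outer call ends, $W$ is empty, so Lemma 4(b) gives a live exit to that outcome. Hence $Errors\ne\varnothing$.

For the converse, observe that every condition retained by the outer call is true at some input. This holds for $\top$, and it is preserved by joins and by branches without tests. Any other condition was accepted by the oracle, so it holds by Lemma 5(b). An exit to $\mathsf{fail}$ or $\mathsf{deref}$ is therefore live for some input. By Lemma 4(a), the run from that input reaches this outcome. ∎

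## 8. Conclusion

Exactness of the algorithm of [1] follows from a substitution lemma, an invariant along a single run, and a comparison of the translated functions with their meanings. The last-visit reading of $Rec$ makes this possible without a termination hypothesis. The argument applies to any deterministic instructions built from tests and assignments, and to any choice of recursive vertices that meets all cycles and omits the start.

## A. Proofs for symbolic memory

**Proof of Lemma 1.** If $x(s)=l(s)$ for some $l\in dom\,\sigma$, both sides of the first equation are $\sigma(l)(s)$. Otherwise both are $s(x(s))$.

The second equation follows by induction on $e$. The only nontrivial case is

$$(\sigma\bullet LI(x))(s)=(s\sigma)\big((\sigma\bullet x)(s)\big)=(s\sigma)(x(s\sigma))=LI(x)(s\sigma).\qquad∎$$

**Proof of Lemma 2.** Let $\pi$ be one of the three functions, and let $t$ be the claimed value of $s\pi$. In each case, $t$ differs from $s$ only in cells $x(s)$ with $x\in dom\,\pi$. For composition, this uses $l(s\sigma)=(\sigma\bullet l)(s)$. It therefore suffices to show

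$$\pi(x)(s)=t(x(s))\qquad(x\in dom\,\pi),\tag{3}$$

which gives both (1) at $s$ and $s\pi=t$.

For composition, Lemma 1 shows that the guard $x=\sigma\bullet l$ says $x(s)=l(s\sigma)$. When it holds, its entry has the value $\sigma'(l)(s\sigma)=t(x(s))$. If no such guard holds, $\sigma'$ leaves the cell $x(s)$ of $s\sigma$ unchanged, and the value is $\sigma(x)(s)=(s\sigma)(x(s))=t(x(s))$.

For writing, (3) is the definition. For merging with $g_i(s)$ true, it is Lemma 1. If no $g_i(s)$ is true, every entry of the merge has the default value, so (1) holds there too. ∎

Every heap $\pi$ satisfies (3) with $t=s\pi$. Hence **two heaps with the same domain and the same action on $s$ are equal at $s$.**

**Proof of Theorem 1.** Closure is part of Lemma 2. The identities for $read$ and $\bullet$ follow from Lemma 1, since $s\epsilon=s$ and $s(\sigma\circ\sigma')=(s\sigma)\sigma'$.

Both bracketings of $\sigma_1\circ\sigma_2\circ\sigma_3$ send $s$ to $((s\sigma_1)\sigma_2)\sigma_3$. Both have the domain

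$$dom\,\sigma_1\ \cup\ \sigma_1\bullet dom\,\sigma_2\ \cup\ \sigma_1\bullet(\sigma_2\bullet dom\,\sigma_3).$$

So they are equal. Likewise, $\epsilon\circ\sigma$ and $\sigma\circ\epsilon$ have the domain and action of $\sigma$. ∎

**Proof of Theorem 2.** Apply Lemmas 1 and 2 at $s$. The two sides of (a), (b) and (c) have the respective common values

$$((s\sigma)\sigma')(x(s\sigma)),\qquad(s\sigma)(x(s)),\qquad(s\sigma)[y(s)\mapsto v(s)](x(s)).$$

The heaps in (d) have the same domain, and both send $s$ to $((s\sigma)\sigma')[y(s\sigma)\mapsto v(s\sigma)]$. ∎

**Proof of Theorem 3.** Let the $i$-th guard hold at $s$. By Lemmas 1 and 2, the two sides of (a)–(d) have the respective common values

$$(s\sigma_i)(x(s)),\qquad(s\sigma)(x_i(s)),\qquad e(s\sigma_i),\qquad((s\sigma_i)\sigma)(x(s)).$$

In (e) and (f) the domains agree. The common images of $s$ are $(s\sigma_i)[y(s)\mapsto v(s)]$ and $(s\sigma)\sigma_i$. ∎

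## B. Proofs for the algorithm and the translation

**Proof of Lemma 4.** Use downward induction on $|D_0|$, so that (d) is available for all nested calls. Initially (a) and (b) hold with time $0$. We check that an iteration preserves them.

*Expanding an item that is not live.* Its successors have conditions $pc$ or $pc\wedge\cdots$, so they are not live. If $n<\infty$, then $pc$ converges to false, and so do these conditions. The later conjuncts are never evaluated.

*Expanding the live item,* with time $i$ and set $D$. By Lemma 3, a successor is live exactly when its branch passes from $s_i$. So there is exactly one live successor $(l',pc',H')$, and $l'=l_{i+1}$, $sH'=s_{i+1}$.

Discarding successors cannot violate (a). If $n<\infty$, the item's heap and condition converge, so by Lemma 3 those of all its successors converge. The admissible oracle then keeps the live successor. There are three cases for it.

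1. It becomes an exit. Its time is $i+1\le n$. If $n<\infty$, then $l_k\notin D\cup O$ for $i<k<n$, which forces $i+1=n$.

2. Its vertex lies in $RV\setminus D$. Put $D'=D\cup\{l'\}$. By Definition 4, $s_{i+1}Rec(l',D')=s_j$ for some $j\ge i+1$ with $l_j=l'$, and none of $l_{i+1},\dots,l_j$ lies in $D\cup O$. Since $D_0\subseteq D$, we have $j<n$. Give the new item time $j$.

   If $n<\infty$, the first time after $i$ at which the run meets $D\cup O$ is $n$. So $j$ is the last visit to $l'$ before $n$, and $l_k\notin D'$ for $j<k<n$. Also, $Rec(l',D')$ converges at $s_{i+1}$ by (d) for the nested call. Hence the new heap converges at $s$.

3. Otherwise $l'\notin D\cup O$, so $i+1<n$. Give the new item time $i+1$. Its set is still $D$.

*Joining.* At most one of the two conditions is true. The joined item is live exactly when one of its parts is, and then its heap selects that part. Convergence is preserved. This proves (a) and (b).

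For (c), a live exit to $u\in D_0$ has a time $i$ with $1\le i\le n$, so $i=n$ by the definition of $n$. Conversely, if $n<\infty$ and $l_n=u$, then (b) supplies such an exit once $W$ is empty. The body selects the leaf of that exit if it exists, and selects $\epsilon$ otherwise.

For (d), use induction, over all $s$, on the number of returns to $u$ before the run reaches $(D_0\setminus\{u\})\cup O$. Here $n<\infty$, so all guards of the body converge by (b). With no return, the body evaluates to $s=s\,Rec(u,D_0)$. Otherwise, by (b) and (c), evaluation continues with $Rec(u,D_0)$ at $s_n$. From there the run has one return fewer and the same last visit. ∎

**Proof of Lemma 5.** The clauses for $\mathrm{find}$ are Definition 2, equations (2) and the unfolding of $Rec$, each applied to a cell $a$.

(a) Use induction on the evaluation. For $H\circ H'$, suppose $H\Downarrow_s r$ and $H'\Downarrow_r t$. Then $\mathrm{find}_H\,\tau$ computes $r$, so $\mathrm{find}_{H'}(\mathrm{find}_H\,\tau)$ computes $t$. In every other case, the translated code calls only $\tau$ and translations of parts that the evaluation also evaluates. It combines their results in the same way.

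(b) Call a heap or expression *faithful* if the claim holds for it for all $s$ and all $\tau$ approximating $s$. By structural induction, anything built from faithful $Rec$ symbols is faithful. Indeed, for a composition, $\mathrm{find}_H\,\tau$ approximates $sH$ and so can serve as the context for $H'$. In the other cases, every test that returns gives its meaning, so a returning computation follows the branch prescribed by the meaning.

It remains to show that $Rec(u,D)$ is faithful. Use downward induction on $|D|$. Its body is a tree of merges with leaves $\epsilon$ and $H\circ Rec(u,D)$. The guards and the heaps $H$ mention only symbols with larger sets, so they are faithful.

Suppose that $\tau$ approximates $s$ and that $\mathrm{find}_{Rec(u,D)}\,\tau\,a$ returns. The computation reaches the leaf described in Lemma 4(c). If the run returns to $u$, in state $s_n$, the computation continues as

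$$\mathrm{find}_{Rec(u,D)}\ (\mathrm{find}_H\,\tau)\ a,$$

where $\mathrm{find}_H\,\tau$ approximates $s_n$. Otherwise it continues as $\tau\,a$.

Thus successive unfoldings follow successive visits to $u$, and they stop only at a last visit. Since the computation returns, that visit exists. The result is read from a context approximating the state at that visit, which is $s\,Rec(u,D)$. ∎

## C. The calculus and the description of paths

**Proof of Theorem 4.** Each rule preserves the partial map defined by evaluation. For the two rules that introduce $H\bullet{}$, this is Lemma 3 at states where $H$ has a result. At other states, neither side has a result. For the remaining rules it is immediate from (2), and for computations within $\Sigma$ it is Lemma 2. So $s\circ H\to^*t$ implies $H\Downarrow_s t$.

For the converse, use induction on the evaluation $H\Downarrow_s t$.

- If $H\in\Sigma$, then $s\circ H$ and $t$ have the same domain and action, so they are equal.
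- If $H=Rec(id)$, unfold it.
- If $H=H_1\circ H_2$ and $H_1\Downarrow_s r$, then $s\circ H\to(s\circ H_1)\circ H_2\to^*r\circ H_2\to^*t$.
- If $H$ is a merge, distribute $s$. By Lemma 3, one guard $s\bullet g_i$ is valid and the others are unsatisfiable. The term reduces to $s\circ H_i$, and then to $t$.
- If $H=write(H',x,v)$ and $H'\Downarrow_s r$, then $s\circ H\to^*write(r,s\bullet x,s\bullet v)$. Replace the last two arguments by their constant values. The result is $t$. ∎

**Proof of Theorem 5.** Every element of $\Pi(u,v,D)$ is a path from $u$ to $v$. Conversely, we show by induction on length that $\Pi(u,v,D)$ contains every nonempty path from $u$ to $v$ whose interior avoids $D\cup\{v\}$.

Let $(u,t)$ be its first edge. If it is the only edge, use clause 1. Otherwise $t\notin D\cup\{v\}$. If $t\notin RV$, use clause 2 and induction.

If $t\in RV$, cut the rest of the path at each visit to $t$. By induction, the closed pieces lie in $\Pi(t,t,D\cup\{t\})$ and the last piece lies in $\Pi(t,v,D\cup\{t\})$. Now use clause 3.

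Finally, $exit$ is never an interior vertex of a path. ∎

**Proof of Theorem 6.** By Theorem 4, we may replace $s\circ H_F\to^*t$ by $H_F\Downarrow_s t$. If the run ends as stated, Lemma 4(a,b) gives $H_F\Downarrow_s t$.

Conversely, suppose $H_F\Downarrow_s t$. Then some exit with target in $F$ has $pc\Downarrow_s\top$ and $H\Downarrow_s t$. By the two parts of Lemma 5, $pc(s)$ holds and $sH=t$. Lemma 4(a) now applies. ∎

**Proof of Theorem 7.** By Theorem 4 and Lemma 3, $H\bullet g\Downarrow_s g(t)$. By Lemma 5(a), $[\![H\bullet g]\!]_s$ returns $g(t)$, which is the constant value of $t\bullet g$. ∎
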